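# Unavoidably Weak Edges in Gaussian Mixtures of DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Saeed, Panigrahi and Uhler showed that every mixture of DAGs has a faithful Gaussian realization, and that FCI recovers the union graph of a poset-compatible mixture from a conditional independence oracle. We ask how strong the edges can be made when all parameters are chosen as favourably as possible. We construct a poset-compatible mixture of two DAGs on $n$ nodes, with in-degree at most two, in which *every* Gaussian realization has a union-graph edge with conditional mutual information at most $2^{-\sqrt n/6}$. Consequently, FCI with valid conditional independence tests needs $2^{\Omega(\sqrt n)}$ samples at every parameter value. Without poset compatibility the bound becomes $2^{-\Omega(n)}$, which is optimal for bounded in-degree. In contrast, every poset-compatible mixture has a discrete realization whose edges have strength of order $n^{-2}$, and this rate is also optimal.

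## 1 INTRODUCTION

Data pooled from unlabelled subpopulations can be modelled by a mixture of directed acyclic graphs (DAGs). Saeed et al. (2020) represented the conditional independences of such a model by a *mixture DAG*. They showed that generic Gaussian parameters are faithful to it. Under a condition called *poset compatibility*, they also showed that FCI identifies the Markov equivalence class of a *union graph*.

These results concern exact independence. A finite-sample version needs the dependence across each edge to be bounded away from zero. For a single graph, badly chosen parameters can make an edge weak, but well-chosen ones make every edge polynomially strong. One might expect the same of mixtures, and hence a polynomial sample bound for FCI under a suitable signal-strength assumption.

We show that for some mixtures no Gaussian distribution satisfies such an assumption. The paper has three contributions.

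- We prove that in a family of Gaussian mixtures, either the observations nearly determine the mixture component, or a signal dies out along a long path. Each outcome makes an edge weak (Theorem 3.2).
- We deduce the bound $2^{-\Omega(n)}$ for a mixture with a common topological order (Corollary 3.4), and $2^{-\sqrt n/6}$ for a poset-compatible mixture (Theorem 3.5). The latter gives a sample lower bound for FCI at every parameter value (Corollary 3.6).
- We construct realizations with strong edges. They show that the exponential bound is sharp (Theorem 4.1), and that the obstruction disappears for discrete distributions (Theorem 4.2).

The table gives the best attainable edge strength for the worst mixture on $n$ nodes, when the number of components and the in-degrees are bounded.

| | Poset-compatible mixtures | All mixtures |
|---|---|---|
| Gaussian components | between $2^{-O(n)}$ and $2^{-\Omega(\sqrt n)}$ | $2^{-\Theta(n)}$ |
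| Arbitrary components | $\Theta(n^{-2})$ | between $\Omega(n^{-4})$ and $O(n^{-2})$ |

## 2 PRELIMINARIES & RELATED WORK

### 2.1 Mixture DAGs and Union Graphs

A *mixture* consists of DAGs $\mathcal D^{(1)},\dots,\mathcal D^{(K)}$, $K\ge2$, on a set $V$ of $n$ nodes, together with a set $\Delta\subseteq V$ of *varying* nodes. The other nodes are *invariant* and have the same parents in every component. Each node counts as its own ancestor.

A *realization* is a distribution $p_\mu=\sum_j p_J(j)p^{(j)}$ with positive weights, where $p^{(j)}$ factorizes according to $\mathcal D^{(j)}$ and $\Delta$ is the set of nodes whose conditional distribution depends on $j$. The index $J$ is unobserved. The realization is *Gaussian* if each $p^{(j)}$ is a nondegenerate Gaussian on $\mathbb R^V$. We place no bounds on means, variances or edge weights.

The *mixture DAG* $\mathcal D_\mu$ is the disjoint union of the components, with an extra node $y$ pointing to every copy of every varying node. Write $[C]$ for the set of copies of nodes in $C$. Two nodes $a,b$ are *inseparable* if $[a]$ and $[b]$ are d-connected given $[C]$ for every $C\subseteq V\setminus\{a,b\}$. The following pairs are inseparable:

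- **(E1)** nodes that are adjacent in some component;
- **(E2)** two varying nodes;
- **(E3)** a node $a$ and a varying node $b$, when in some component $a$ has a varying child $x\ne b$ that is an ancestor of $b$.

For (E2), the path $a\leftarrow y\to b$ is always active. For (E3), the path $a\to x\leftarrow y\to b$ is active if $x$ is an ancestor of $C$ in that component. Otherwise $a\to x\to\dots\to b$ is active.

Marginalizing $y$ from the $j$th component gives a maximal ancestral graph (MAG) $\mathcal M^{(j)}$. It has the ancestral relations of $\mathcal D^{(j)}$, and its bidirected edges join the pairs of varying nodes in which neither is an ancestor of the other. The mixture is *poset compatible* if one partial order on $V$ contains the ancestral relations of every $\mathcal M^{(j)}$ and leaves the ends of every bidirected edge incomparable.

For such mixtures, the union $\mathcal M_\cup$ of the $\mathcal M^{(j)}$ is a MAG with the same separations as $\mathcal D_\mu$ (Saeed et al., 2020, Lemma 4.3 and Theorem 4.4). Its edges are therefore exactly the inseparable pairs. By its construction, each edge is of type (E1), (E2) or (E3).

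### 2.2 Edge Strength

All logarithms are natural.

**Definition 2.1 (Edge Strength).** The *edge strength* of a realization is
$$\kappa(p_\mu)=\min\big\{I(X_a;X_b\mid X_C):\ a,b\text{ inseparable},\ C\subseteq V\setminus\{a,b\}\big\}.$$
For a distribution that is Markov to a single MAG, the minimum is taken over adjacent pairs.

A standard small-weights argument gives the benchmark for a single graph.

**Proposition 2.2.** *Every MAG on $n$ nodes with directed and bidirected edges has a Markov Gaussian distribution with edge strength $\Omega(n^{-2})$.*

*Proof.* Use unit noise variances, and put weight $\varepsilon=c/n$ on every edge, for a small constant $c>0$. The resulting linear model is Markov to the MAG (Richardson and Spirtes, 2002). Its covariance is $I+\varepsilon A$ up to entries of size $O(n\varepsilon^2)$, where $A$ is the adjacency matrix of the skeleton. Conditioning on any set changes each remaining entry by $O(n\varepsilon^2)$. So adjacent nodes always have partial correlation at least $\varepsilon/2$, and conditional mutual information at least $\varepsilon^2/8$. ∎

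### 2.3 Faithfulness and Mixtures of DAGs

Positive edge strength is the adjacency-faithfulness condition of Ramsey et al. (2006). Quantitative forms of faithfulness underlie uniform and high-dimensional consistency results (Zhang and Spirtes, 2003; Kalisch and Bühlmann, 2007; Colombo et al., 2012). Uhler et al. (2013) showed that these conditions can fail on a large proportion of the parameters of a Gaussian DAG. Our obstruction applies to all parameters, and by Proposition 2.2 it has no counterpart for the edges of a single graph.

For mixtures, Strobl (2023) extended the Markov property to several mixing variables. Varıcı et al. (2024a) studied inseparable pairs that are adjacent in no component, and related them to directed paths through varying nodes. Varıcı et al. (2024b) used interventions to distinguish these pairs from component edges. These works treat dependence qualitatively. Mazaheri et al. (2023) use the discreteness of the mixing variable to learn a graph shared by the components.

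The closest quantitative result is that a mixture of $K$ product measures has dual total correlation at most $\log K$ (see Austin, 2020, Proposition 8.1). It implies $\kappa=O(n^{-2}\log K)$ when the components have no edges and all nodes vary. We know of no smaller earlier bound on edge strength that holds for all realizations of a mixture.

## 3 WEAK EDGES IN GAUSSIAN MIXTURES

In this section we define a family of mixtures, bound the edge strength of all their Gaussian realizations, and then find a poset-compatible member of the family.

### 3.1 Lane Networks

Think of $N$ registers that are updated one at a time. In the first component, every update may use the old value of its register. In the second, many updates cannot.

**Definition 3.1 (Lane Network).** Let $W$ be a totally ordered set, partitioned into $N$ *lanes* of at least two nodes each. Lane $\ell$ begins at a *source* $s_\ell$ and ends at an *output* $o_\ell$. The sources come first in the order. For a non-source $v$, let $v^-$ be the previous node in its lane. A node is *current at $v$* if it is the last node of its own lane that precedes $v$.

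A *lane network* is a pair of DAGs on $W$ such that:

- **(a)** in both DAGs, sources have no parents and every parent of a non-source $v$ is current at $v$;
- **(b)** in the first DAG, each lane $\ell$ is a directed path, and is the only directed path from $s_\ell$ to $o_\ell$;
- **(c)** in the second DAG, the sources are isolated.

A non-source $v$ is a *switch* if the second DAG lacks the edge $v^-\to v$. We write $T$ for the number of switches. By (c), $T\ge N$.

To obtain a mixture, add nodes $t_1,\dots,t_N$ and $z_1,\dots,z_N$ to both DAGs, with edges
$$o_\ell\to t_\ell,\qquad o_\ell\to z_\ell,\qquad z_1\to z_2\to\dots\to z_N.$$
Let $\Delta$ consist of the added nodes and the nodes whose two parent sets differ. Sources are thus invariant and switches are varying. The pair $t_1,z_N$ is inseparable by (E2), and each pair $s_\ell,t_\ell$ is inseparable by (E3).

**Theorem 3.2 (Weak Edge).** *Every Gaussian realization of this mixture satisfies at least one of the following:*
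$$I(X_{t_1};X_{z_N}\mid X_W)\le (21/20)^{-T/2},\tag{1}$$
$$I(X_{s_\ell};X_{t_\ell}\mid X_{o_\ell})\le 2^{-T/N}\quad\text{for some }\ell.\tag{2}$$

The theorem rests on a determinant inequality, proved in Appendix A. Each switch is a singular update in the second component. The first component can imitate it only by burying the old value in noise, and the resulting losses multiply.

**Lemma 3.3.** *Let $P_1,P_2$ be nondegenerate Gaussian densities on $\mathbb R^W$ that factorize according to the two DAGs of a lane network. Let $\rho_\ell$ be the correlation of $X_{s_\ell}$ and $X_{o_\ell}$ under $P_1$. Then*
$$\int\sqrt{P_1P_2}\le(21/20)^{-T/2}\qquad\text{or}\qquad\prod_{\ell=1}^N\rho_\ell^2\le2^{-T}.$$

*Proof of Theorem 3.2.* Apply the lemma to the two laws of $X_W$.

Suppose that the first alternative holds. Given $X_W$ and $J$, the variables $X_{t_1}$ and $X_{z_N}$ are independent. Hence $I(X_{t_1};X_{z_N}\mid X_W)\le H(J\mid X_W)$. By Jensen's inequality, a distribution $(x,1-x)$ has entropy at most
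$$2\log\big(\sqrt x+\sqrt{1-x}\big)\le2\sqrt{x(1-x)}.$$
Applying this to the posterior of $J$ gives
$$H(J\mid X_W)\le2\sqrt{p_J(1)p_J(2)}\int\sqrt{P_1P_2}\le\int\sqrt{P_1P_2},$$
which proves (1).

Otherwise, some lane has $\rho_\ell^2\le2^{-T/N}\le1/2$. Drop the index $\ell$. The variable $X_t$ is independent of $X_s$ given $(X_o,J)$, and $X_s$ is independent of $J$. Therefore
$$I(X_s;X_t\mid X_o)\le I(X_s;X_t,X_o,J)=I(X_s;X_o\mid J).$$
By (c), the second component contributes nothing to the right side. The first contributes at most $-\frac12\log(1-\rho^2)\le\rho^2$. This proves (2). ∎

### 3.2 Two Examples

The simplest lane network has one lane, with a path as its first DAG and no edges in its second. Every non-source is then a switch, and $n=T+3$.

**Corollary 3.4.** *For every $n\ge4$ there is a mixture of two DAGs on $n$ nodes, with a common topological order and in-degree at most one, whose Gaussian realizations all satisfy $\kappa\le(21/20)^{-(n-3)/2}$.*

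This example loses ancestral relations at every switch. To obtain poset compatibility, the second component must restore them through other lanes, while each lane remains a unique path in the first. We achieve this with the rows and columns of a grid. Using lattice lines as unique paths is a familiar device in lower bounds for directed reachability (Hesse, 2003).

**Theorem 3.5.** *For every $n\ge420$ there is a poset-compatible mixture of two DAGs on $n$ nodes, with in-degree at most two, whose Gaussian realizations all satisfy*
$$\kappa\le2^{-\sqrt n/6}.$$

*Proof.* Let $k\ge10$ be the largest integer with $3k^2+12k\le n$.

*Construction.* Each row $1\le i\le k$ has two lanes, $e_{i0},\dots,e_{ik}$ and $f_{i0},\dots,f_{ik}$. Each column $1\le h\le k$ has one lane, $g_{0h},\dots,g_{kh}$. Prepend a source to each lane. The nodes $e_{i0},f_{i0},g_{0h}$ have their source as sole parent in the first DAG, and no parent in the second. For $1\le i,h\le k$, the parents are:

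| Node | First DAG | Second DAG |
|---|---|---|
| $e_{ih}$ | $e_{i,h-1},\ f_{i,h-1}$ | the same |
| $f_{ih}$ | $f_{i,h-1},\ g_{i-1,h}$ | the same |
| $g_{ih}$ | $e_{ih},\ g_{i-1,h}$ | $e_{ih},\ f_{ih}$ |

Order the sources first and the nodes with an index $0$ next. Then list the cells $(i,h)$ lexicographically, in the order $e_{ih},f_{ih},g_{ih}$ within each cell. Conditions (a) and (c) hold by inspection.

For (b), note that no edge decreases either index. A directed path between two nodes of one row, or of one column, therefore stays in it. Within a row, an $f$-node can be reached only from the preceding $f$-node. This makes both row lanes unique. Within column $h$, the node $e_{ih}$ cannot be reached at all, so in the first DAG a path must enter $g_{ih}$ from $g_{i-1,h}$. This makes the column lanes unique.

We have a lane network with $N=3k$ and $T=k^2+3k$. Its mixture has $3k^2+12k$ nodes. Add isolated invariant nodes to bring the total to $n$.

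*Compatibility.* We claim that each node $v$ has the same set $\Delta(v)$ of varying ancestors in both components. Proceed by induction along a common topological order. Only nodes with different parent sets need checking. Deleting a source as a parent changes nothing, since a source has no varying ancestor.

For $g_{ih}$ with $i\ge1$, the invariance of $f_{ih}$ gives
$$\Delta(f_{ih})=\Delta(f_{i,h-1})\cup\Delta(g_{i-1,h}).$$
Since $\Delta(f_{i,h-1})\subseteq\Delta(e_{ih})$, it follows that
$$\Delta(e_{ih})\cup\Delta(f_{ih})=\Delta(e_{ih})\cup\Delta(g_{i-1,h}).$$
This proves the claim.

Let $\pi$ be the ancestral order of the union of the two DAGs. The set $\Delta(v)$ can only grow along an edge of either DAG. So if a varying node $u$ precedes $v$ in $\pi$, then $u\in\Delta(v)$, and $u$ is an ancestor of $v$ in both components. The ends of every bidirected edge are therefore incomparable in $\pi$, as required.

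*The bound.* Since $N\ge30$ and $(21/20)^{15}>2$, both (1) and (2) give a bound of at most $2^{-T/N}=2^{-(k+3)/3}$. The maximality of $k$ implies $n\le3(k+3)^2$. Hence $(k+3)/3\ge\sqrt{n/27}\ge\sqrt n/6$. ∎

By Proposition 2.2, the union graph of this mixture has a Gaussian distribution with edge strength $\Omega(n^{-2})$. The weakness is thus not explained by the density of that graph.

### 3.3 Consequence for FCI

The first phase of FCI deletes an edge when a test accepts independence given some subset of the current neighbours of either endpoint. It continues until all such subsets have been tried (Spirtes et al., 2000).

A test of the triple $(a,b,C)$ uses samples of $(X_a,X_b,X_C)$. Call it *valid at level $\alpha$* if it rejects with probability at most $\alpha$ under the conditionally independent density
$$q=p_\mu(x_C)\,p_\mu(x_a\mid x_C)\,p_\mu(x_b\mid x_C).$$
We require nothing at any other null distribution.

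**Corollary 3.6.** *Take any Gaussian realization of the mixture in Theorem 3.5. Given $m$ independent samples and tests valid at level $\alpha$, FCI returns the skeleton of $\mathcal M_\cup$ with probability at most $\alpha+\sqrt m\,2^{-\sqrt n/12}$.*

*Proof.* In (2), the conditioning node $o_\ell$ is adjacent to $t_\ell$. In (1), every node of $W$ is adjacent to $z_N$ in $\mathcal M_\cup$. For varying nodes this is (E2). For sources it is (E3) in the first component. For $e_{ih}$ and $f_{ih}$ with $h\ge1$, it is (E3) in the second component, where their child $g_{ih}$ is an ancestor of the output $g_{kh}$.

If FCI returns the correct skeleton, it never deletes an edge of $\mathcal M_\cup$. It must then have tested the triple supplied by Theorem 3.2 and rejected independence. The Kullback–Leibler divergence from the law of that triple to $q$ is its conditional mutual information, which is at most $2^{-\sqrt n/6}$. Pinsker's inequality for $m$ samples gives the result. ∎

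## 4 REALIZATIONS WITH STRONG EDGES

We now show what can be attained. The first result is a quantitative form of the realizability statement of Saeed et al. (2020, Proposition 3.5). It matches Corollary 3.4 up to the constant in the exponent, and is proved in Appendix B.

**Theorem 4.1.** *Every mixture of $K$ DAGs with in-degree at most $d$ has a Gaussian realization in which $I(X_a;X_b\mid X_C)\ge2^{-O_{K,d}(n)}$ whenever $[a]$ and $[b]$ are d-connected given $[C]$.*

Discrete distributions escape the trade-off in Lemma 3.3. Suppose that a node occasionally raises an alarm, and that only one component passes it on. Usually no alarm is raised, so the observations say little about $J$. Yet an alarm that is raised and does not arrive rules out that component, however long the path.

**Theorem 4.2.** *Every mixture has a realization on finite state spaces with $\kappa\ge2^{-11}K^{-6}n^{-4}$. If the mixture is poset compatible, it has one with $\kappa\ge2^{-11}K^{-6}n^{-2}$.*

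The proof is in Appendix C. The rate $n^{-2}$ is optimal by the known bound on dual total correlation, whose short proof we recall.

**Example 1.** Let the components have no edges, and let $\Delta=V=\{1,\dots,n\}$. This mixture is poset compatible, and all pairs are inseparable. In every realization,
$$\sum_{u<v}I\big(X_u;X_v\mid X_{\{1,\dots,v-1\}\setminus\{u\}}\big)=\sum_uI(X_u;X_{>u}\mid X_{<u})\le\sum_uI(X_u;J\mid X_{<u})\le\log K.$$
Hence $\kappa\le\log K/\binom n2$.

## 5 DISCUSSION

The realizability and consistency results for Gaussian mixtures of DAGs cannot be strengthened to polynomial edge strength. This holds even for two sparse, poset-compatible components with freely chosen parameters. Both a single Gaussian model on the union graph and a discrete mixture on the same components attain strength of order $n^{-2}$.

Corollary 3.6 concerns tests of conditional independence. It does not cover methods that fit the components directly. Nor does it cover the pooled partial correlation tests used in the experiments of Saeed et al., which need not be valid at $q$.

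Two gaps remain in the table of Section 1. For poset-compatible Gaussian mixtures, we do not know where the exponent lies between $\sqrt n$ and $n$. For arbitrary distributions without poset compatibility, we do not know whether the rate $n^{-2}$ is always attainable.

## References

Austin, T. (2020). Multi-variate correlation and mixtures of product measures. *Kybernetika*, 56. arXiv:1809.10272.

Colombo, D., Maathuis, M. H., Kalisch, M., and Richardson, T. S. (2012). Learning high-dimensional directed acyclic graphs with latent and selection variables. *Annals of Statistics*, 40.

Hesse, W. (2003). Directed graphs requiring large numbers of shortcuts. *SODA*.

Kailath, T. (1967). The divergence and Bhattacharyya distance measures in signal selection. *IEEE Transactions on Communication Technology*, 15.

Kalisch, M. and Bühlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *Journal of Machine Learning Research*, 8.

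Mazaheri, B., Gordon, S., Rabani, Y., and Schulman, L. (2023). Causal discovery in mixtures of populations. arXiv:2311.07454.

Ramsey, J., Spirtes, P., and Zhang, J. (2006). Adjacency-faithfulness and conservative causal inference. *UAI*.

Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics*, 30.

Saeed, B., Panigrahi, S., and Uhler, C. (2020). Causal structure discovery from distributions arising from mixtures of DAGs. *ICML*. arXiv:2001.11940.

Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.

Strobl, E. V. (2023). Causal discovery with a mixture of DAGs. *Machine Learning*, 112. arXiv:1901.09475.

Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41.

Varıcı, B., Katz-Rogozhnikov, D., Wei, D., Sattigeri, P., and Tajer, A. (2024a). Separability analysis for causal discovery in mixture of DAGs. *Transactions on Machine Learning Research*.

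Varıcı, B., Katz-Rogozhnikov, D., Wei, D., Sattigeri, P., and Tajer, A. (2024b). Interventional causal discovery in a mixture of DAGs. *NeurIPS*. arXiv:2406.08666.

Zhang, J. and Spirtes, P. (2003). Strong faithfulness and uniform consistency in causal inference. *UAI*.

# APPENDIX

## A Proof of Lemma 3.3

Let $B_j$ be the matrix of edge weights of $P_j$, with $B_j[v,u]$ the weight of $u\to v$. Let $D_j$ be the diagonal matrix of noise standard deviations. Put
$$L_j=D_j^{-1}(I-B_j),\qquad G=L_2L_1^{-1}.$$
These matrices are lower triangular with positive diagonals, and $P_j$ has covariance $\Sigma_j=L_j^{-1}L_j^{-\top}$. If $\gamma_i$ are the singular values of $G$, then
$$\Lambda:=\frac{\det\frac12(\Sigma_1+\Sigma_2)}{\sqrt{\det\Sigma_1\det\Sigma_2}}=\frac{\det(I+G^\top G)}{2^{|W|}\det G}=\prod_i\frac{1+\gamma_i^2}{2\gamma_i}.$$
For Gaussians, $\int\sqrt{P_1P_2}$ equals $\Lambda^{-1/2}$ times a factor at most one that accounts for the means (Kailath, 1967). We may therefore assume that $\Lambda\le(21/20)^T$.

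Write $\beta_v=B_1[v,v^-]$. If some $\beta_v$ is zero, then (b) gives $\rho_\ell=0$ for its lane, and we are done. Assume that all $\beta_v$ are nonzero.

Let $\|M\|_T$ denote the product of the $T$ largest singular values of a matrix $M$. This is the operator norm of its $T$th exterior power. It is submultiplicative and bounds the absolute value of every $T\times T$ minor.

**Step 1: $\|I-G\|_T^2\le2^{-T}$.** We use the identity
$$(I+G)^\top(I+G)+(I-G)^\top(I-G)=2(I+G^\top G).\tag{A.1}$$
Since $G$ is triangular with positive diagonal, $\det(I+G)^2\ge4^{|W|}\det G$. For $E=(I-G)(I+G)^{-1}$, it follows that
$$\det(I+E^\top E)=\frac{2^{|W|}\det(I+G^\top G)}{\det(I+G)^2}\le\Lambda.$$
Nonnegative numbers $x_1,\dots,x_T$ satisfy $\prod_i(1+x_i)\ge\big(1+(\prod_ix_i)^{1/T}\big)^T$. Applying this to the $T$ largest eigenvalues of $E^\top E$ gives $\|E\|_T^2\le20^{-T}$.

By (A.1), the ordered squared singular values of $I+G$ are bounded by the corresponding numbers
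$$2(1+\gamma_i^2)\le8\left(\frac{1+\gamma_i^2}{2\gamma_i}\right)^2.$$
Every factor of $\Lambda$ is at least one, so $\|I+G\|_T^2\le8^T\Lambda^2$. As $I-G=E(I+G)$,
$$\|I-G\|_T^2\le\left(\frac8{20}\Big(\frac{21}{20}\Big)^2\right)^T\le2^{-T}.$$

**Step 2: a test vector for each switch.** Assign values to the sources and run the noiseless equations $x_v=\sum_uB_1[v,u]x_u$. The *state* at $v$ is the vector of values of the $N$ nodes current at $v$. By (a), computing $x_v$ multiplies the state by a matrix that differs from the identity in one row. Its determinant is $\beta_v$, so it is invertible.

Fix a switch $v$. By invertibility, we can choose the source values so that the state at $v$ is nonzero at $v^-$ and zero elsewhere. Define $x^v\in\mathbb R^W$ to have the resulting values before $v$, and to be zero at $v$ and all later nodes.

A node that is current at some $u>v$ either is at least $v$ in the order, or is current at $v$ and differs from $v^-$. The same is true of every output. So $x^v$ vanishes on all these nodes, and we obtain three facts:

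1. $x^v$ vanishes on the outputs.
2. $L_1x^v$ is supported on the sources and $v$. Its entry at $v$ is nonzero, and we rescale $x^v$ to make that entry one.
3. $L_2x^v$ vanishes at $v$ and at all later nodes. At $v$, this uses the absence of $v^-\to v$ from the second DAG.

Let $S$ be the set of sources and $\Gamma$ the set of switches. Let $H$ have columns $L_1x^v$ for $v\in\Gamma$. By fact 2, its rows in $\Gamma$ form the identity matrix, its rows in $S$ form some $N\times T$ matrix $Y$, and its other rows vanish.

By fact 3, the rows of $GH$ in $\Gamma$ form a strictly upper triangular matrix. Hence $(I-G)H$ has a $T\times T$ minor equal to one. Step 1 now yields
$$1\le\|I-G\|_T^2\,\|H\|_T^2\le2^{-T}\det(H^\top H)=2^{-T}\det(I+YY^\top).\tag{A.2}$$

**Step 3: the correlations.** Let $A$ consist of the output rows of $L_1^{-1}$, so that $AA^\top$ is the covariance of the outputs under $P_1$. Write $A_S$ and $A_\Gamma$ for its column blocks indexed by $S$ and $\Gamma$. Fact 1 says that $AH=0$, that is, $A_\Gamma=-A_SY$. Consequently
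$$AA^\top\succeq A_SA_S^\top+A_\Gamma A_\Gamma^\top=A_S(I+YY^\top)A_S^\top.$$
Hadamard's inequality and (A.2) give
$$\prod_\ell(AA^\top)_{\ell\ell}\ge\det(AA^\top)\ge2^T(\det A_S)^2.\tag{A.3}$$

The matrix $A_S$ is the product of all the update matrices and the diagonal matrix of source standard deviations $\sigma_\ell$. Thus $\det A_S=\prod_\ell\sigma_\ell\prod_v\beta_v$. By (b), the entry $(A_S)_{\ell\ell}$ is $\sigma_\ell$ times the product of the $\beta_v$ along lane $\ell$. Therefore
$$\det A_S=\prod_\ell(A_S)_{\ell\ell}.$$
Finally, $\rho_\ell^2=(A_S)_{\ell\ell}^2/(AA^\top)_{\ell\ell}$, so (A.3) gives $\prod_\ell\rho_\ell^2\le2^{-T}$. ∎

## B Proof of Theorem 4.1

We choose the parameters at random and use a standard small-ball estimate.

**Lemma B.1.** *Let $F$ be a real polynomial of total degree at most $r$ and degree at most $D$ in each variable. Let $c\ne0$ be its leading coefficient in some lexicographic order. If the variables are independent and uniform on intervals of length one, then*
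$$\mathbb E|F|^{-1/(2D)}\le3^r|c|^{-1/(2D)}.$$

*Proof.* The constant case is immediate. Otherwise, let $\xi$ be the first variable that occurs in $F$, and let $F_0$ be the coefficient of its highest power. For almost all values of the other variables, $F=F_0\prod_i(\xi-\zeta_i)$, with at most $D$ complex roots $\zeta_i$. Each satisfies $\mathbb E_\xi|\xi-\zeta_i|^{-1/2}<3$. Hölder's inequality gives $\mathbb E_\xi|F|^{-1/(2D)}\le3|F_0|^{-1/(2D)}$. Apply induction to $F_0$, which has total degree at most $r-1$. ∎

*Proof of Theorem 4.1.* Implied constants may depend on $K$ and $d$. Give all nodes unit noise variance, and give invariant nodes intercept zero. Let $\theta$ list the edge weights and the intercepts of the varying nodes in each component, with weights into invariant nodes shared. Choose its entries uniformly from $[0,1]$. Take $p_J(j)\propto w_j$ with $w_j$ uniform on $[1,2]$, and choose $x$ uniformly from $[0,1]^V$. All choices are independent.

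Fix a d-connected triple $(a,b,C)$. In component $j$, let $q_j$ be the density of $X_C$ at $x_C$. Let $\mu_j,\nu_j$ be the means of $X_a,X_b$ given $X_C=x_C$, and let $c_j$ be their conditional covariance.

*Size and degree bounds.* Put $\Omega_j=(I-B_j)^\top(I-B_j)$, $R=V\setminus C$ and $\delta_j=\det\Omega_j[R,R]$. If $\lambda_j$ is the vector of intercepts, the conditional law of $X_R$ has covariance $\Omega_j[R,R]^{-1}$ and mean
$$\Omega_j[R,R]^{-1}\Big(\big((I-B_j)^\top\lambda_j\big)_R-\Omega_j[R,C]\,x_C\Big).$$
By Cauchy–Binet, $\delta_j\ge1$, and each minor of $\Omega_j$ has degree at most two in each weight. Thus $\delta_j$, $\delta_jc_j$, $\delta_j\mu_j$ and $\delta_j\nu_j$ are integer polynomials in $(\theta,x)$, of total degree $O(n)$ and bounded degree in each variable.

The diagonal entries of $\Omega_j$ are at least one and sum to at most $(d+1)n$. So its minors have absolute value at most $(d+1)^n$, and all conditional means and variances are at most $e^{O(n)}$ in absolute value. Moreover, $e^{-O(n)}\le q_j\le1$. The lower bound follows by integrating the joint density over $[0,1]^R$, and the upper bound follows from $\delta_j\ge1$.

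*A nonzero coefficient.* The conditional covariance $\gamma$ of $X_a$ and $X_b$ in the mixture satisfies
$$\gamma\Big(\sum_jw_jq_j\Big)^2=\sum_jw_j^2q_j^2c_j+\sum_{j<j'}w_jw_{j'}q_jq_{j'}\big[c_j+c_{j'}+(\mu_j-\mu_{j'})(\nu_j-\nu_{j'})\big].\tag{B.1}$$
In a linear Gaussian DAG model, a partial covariance vanishes identically exactly when the corresponding d-separation holds (Spirtes et al., 2000). Rescaling the variables shows that this remains true with unit noise variances.

If $a,b$ are d-connected given $C$ within some component $j$, put $F=\delta_jc_j$. This is a nonzero polynomial.

Otherwise all $c_j$ vanish, and the connecting path in $\mathcal D_\mu$ passes through $y$. So $a$ is d-connected to $y$ in some component $j_a$, and $b$ is d-connected to $y$ in some component $j_b$. View the intercepts as the weights of the edges out of a Gaussian variable $y$, evaluated at $y=1$. The same fact then shows that $\mu_{j_a}$ depends on $\lambda_{j_a}$ and that $\nu_{j_b}$ depends on $\lambda_{j_b}$. Choose $j\ne j'$ with $j_a,j_b\in\{j,j'\}$. Different components have separate intercepts, so
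$$F=\delta_j^2\delta_{j'}^2(\mu_j-\mu_{j'})(\nu_j-\nu_{j'})$$
is a nonzero polynomial.

Take a sufficiently large absolute constant $D$. Apply Lemma B.1 to (B.1) as a polynomial in $w$, with leading monomial $w_j^2$ in the first case and $w_jw_{j'}$ in the second. Then apply it to the integer polynomial $F$. This gives
$$\mathbb E|\gamma|^{-1/(2D)}\le e^{O(n)}\,\mathbb E|F|^{-1/(2D)}\le e^{O(n)}.$$
There are at most $n^22^n$ triples. Summing over them, we can fix $(\theta,w)$, with all entries of $\theta$ distinct, so that $\mathbb E_x|\gamma|^{-1/(2D)}\le e^{O(n)}$ for every triple. Jensen's inequality then gives $\mathbb E_x\gamma^2\ge e^{-O(n)}$.

*From covariance to information.* Let $P$ be the conditional law of $(X_a,X_b)$, and let $Q$ be the product of its marginals. By Cauchy–Schwarz and the inequality $\int(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$,
$$\gamma^2\le2\big(\mathbb E_PX_a^2X_b^2+\mathbb E_QX_a^2X_b^2\big)\,\mathrm{KL}(P\|Q)\le e^{O(n)}\,\mathrm{KL}(P\|Q).$$
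The density of $X_C$ is at least $e^{-O(n)}$ on $[0,1]^C$. Integrating over that cube gives $I(X_a;X_b\mid X_C)\ge e^{-O(n)}$. ∎

## C Proof of Theorem 4.2

Given $C$, call a node *anchored* if it starts a directed path to $C$, possibly of length zero, all of whose nodes are invariant. Such a path is present in every component. The next lemma is in the spirit of the path conditions of Varıcı et al. (2024a).

**Lemma C.1.** *Let $a,b$ be inseparable and let $C\subseteq V\setminus\{a,b\}$. At least one of the following holds.*

- *(i) Some component has a directed path from one of $a,b$ to the other that avoids $C$.*
- *(ii) The nodes $a,b$ have an anchored common child.*
- *(iii) Each of $a,b$ either is varying or has, in some component, an unanchored child that is an ancestor of $C$ in that component.*

*Under poset compatibility, either (i) holds, or (iii) holds with varying children.*

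*Proof.* The last assertion follows from the edge types (E1)–(E3).

For the first, suppose that all three statements fail, with (iii) failing at $a$. Then $a$ is invariant. Let $R$ be its set of anchored children, and put
$$C^*=\big(\mathrm{pa}(a)\cup R\cup\mathrm{pa}(R)\big)\setminus\{a\}.$$
Since (i) and (ii) fail, $b\notin C^*$. By inseparability, some path from a copy $a^{(j)}$ to $[b]$ is active given $[C^*]$.

Its second node cannot be a parent of $a$, since that parent would block it. Nor can the second node lie in $R$: it would have to be a collider, and the third node would then block the path. So the second node is an unanchored child $x$ of $a$.

Following the path to its first collider, or to its end, shows that $x$ is an ancestor of $C^*\cup\{b\}$ in component $j$. By acyclicity, $x$ is not an ancestor of $\mathrm{pa}(a)$. Since (iii) fails at $a$, it is not an ancestor of $C$, and hence not of $R\cup\mathrm{pa}(R)$. Thus $x$ is an ancestor of $b$, and $a\to x\to\dots\to b$ avoids $C$. This contradicts the failure of (i). ∎

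*Proof of Theorem 4.2.* Let $J$ be uniform. We use fair *bits*, and *coins* that equal one with probability $\varepsilon$. They are independent of each other and of $J$. Each $X_v$ is the tuple of the coordinates assigned to $v$ below.

1. **Sums.** For each $b\ne a$, node $a$ stores a bit $U_{ab}$. Each invariant common child of $a$ and $b$ stores $U_{ab}\oplus U_{ba}$. So does each invariant node with a parent that stores this sum.
2. **Messages.** Node $a$ stores a coin $\xi_a$. For each $j$ and each directed path of $\mathcal D^{(j)}$ starting at $a$, it also stores a bit, and each later node of the path has a slot for that bit. If $\xi_a=1$, the bit is copied along the path, except that a varying node copies it only when $J=j$. Slots that the bit does not reach are blank.
3. **Flags.** Each varying node $a$ draws a coin $\eta_a$ and stores only $Z_a=\eta_a\mathbf 1\{J\ne1\}$.
4. **Alarms.** Each invariant node $a$ stores a coin $\eta_{a,S,j}$ for every $j$ and every set $S$ that is either $\Delta$ or the singleton of an invariant child of $a$. Singletons are omitted under poset compatibility. Every other node has an alarm for this coin. The alarm is on if a parent's alarm is on, or if the node is a child of $a$ in $S$ and the coin equals one. As an exception, varying nodes keep this alarm off when $J\ne j$.

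Invariant nodes use the same rule in all components, and the flags make the rules of the varying nodes differ. So this is a realization. The number $M$ of coins is at most $2Kn^2$, and at most $2Kn$ under poset compatibility. Set $\varepsilon=1/(2M)$.

Fix inseparable $a,b$ and a set $C$, and consider the cases of Lemma C.1.

*Case (i).* Suppose that the path runs from $a$ to $b$. Its bit is stored at $a$ and is independent of $X_C$. The bit reaches $b$ on an event of probability at least $\varepsilon/K$ that is independent of its value. Thus $I(X_a;X_b\mid X_C)\ge(\varepsilon/K)\log2$.

*Case (ii).* The bit $U_{ab}$ is independent of $X_C$ and is determined by $(X_b,X_C)$. Thus $I(X_a;X_b\mid X_C)\ge\log2$.

*Case (iii).* Let $\mathcal Q$ be the event that, at all nodes of $C$, the stored coins and flags are zero, the slots are blank and the alarms are off. Given $J=j$, this event says exactly that the coins in a certain set $F_j$ are zero. Hence
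$$\Pr(\mathcal Q\mid J=j)\ge\frac12,\qquad\Pr(J=j\mid\mathcal Q)\ge\frac1{2K}.$$

If $a$ is varying, use its flag $Z_a$ and put $j_a=1$. Otherwise, let $x$ and $j_a$ be the child and the component given by (iii). Put $Z_a=\eta_{a,S,j_a}$, where $S=\Delta$ if $x$ is varying and $S=\{x\}$ if not. This coin belongs to $F_{j_a}$, because $x$ is an ancestor of $C$ in that component. It belongs to no other $F_j$, because no node of $S$ is anchored.

Define $Z_b$ and $j_b$ in the same way. Given $\mathcal Q$ and $J$, the variables $Z_a,Z_b$ are independent, with means $\varepsilon\mathbf 1\{J\ne j_a\}$ and $\varepsilon\mathbf 1\{J\ne j_b\}$. Put
$$u=\Pr(Z_a=Z_b=1\mid\mathcal Q),\qquad v=\Pr(Z_a=1\mid\mathcal Q)\Pr(Z_b=1\mid\mathcal Q).$$
Then $u,v\le\varepsilon^2$ and
$$|u-v|=\varepsilon^2\big|\mathrm{Cov}\big(\mathbf 1\{J=j_a\},\mathbf 1\{J=j_b\}\mid\mathcal Q\big)\big|\ge\frac{\varepsilon^2}{4K^2}.$$
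The Hellinger lower bound on Kullback–Leibler divergence gives
$$I(Z_a;Z_b\mid\mathcal Q)\ge(\sqrt u-\sqrt v)^2\ge\frac{\varepsilon^2}{64K^4}.$$
The event $\mathcal Q$ is determined by $X_C$. On it, $X_C$ depends only on the fair bits, which are independent of $J$ and the coins. Therefore
$$I(X_a;X_b\mid X_C)\ge\Pr(\mathcal Q)\,I(Z_a;Z_b\mid\mathcal Q)\ge\frac{\varepsilon^2}{128K^4}=\frac1{512K^4M^2}.$$

This is the smallest of the three bounds. Substituting the two estimates for $M$ proves the theorem. ∎
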